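# The worst-case sampling exponent for stable least-squares approximation on unknown lower sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial approximation on $[-1,1]^d$ when the sample points must be chosen before the polynomial space is known. The space is only assumed to have a lower index set with at most $N$ elements. We identify a constant $\gamma_*$, defined by a univariate extremal problem, with $1.23<\gamma_*\le\log_2(5/2)<1.33$. For every probability measure $\rho$ on the cube, $O(N^{\gamma_*}\log^5(2dN))$ random points of the closed cube suffice for least squares on all such spaces simultaneously. The $L^2(\rho)$ error is at most an absolute constant times the sum of the best uniform approximation error and the root-mean-square data error. The exponent $\log_2(5/2)$ is achieved by an explicit randomized quadrature. Earlier dimension-independent exponents were $2$ for the uniform measure and $\log_23$ for the Chebyshev measure. We also prove that $\gamma_*$ is optimal in the worst case over $\rho$ when $d/\log N\to\infty$. This lower bound applies to all points and weights chosen independently of the index set, and to all reconstruction methods that are robust to data errors in the above sense.

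**Key words.** Least squares method, randomized quadrature, lower sets, Christoffel function, optimal design, uncertainty quantification

## 1. Introduction

A basic task in uncertainty quantification is to build a polynomial surrogate for a function $f$ of $d$ random inputs with joint distribution $\rho$. Each evaluation of $f$ is expensive. When $d$ is large, one rarely knows beforehand which variables and interactions matter. It is therefore desirable to have one set of points that serves whichever polynomial space is eventually selected.

Zhou, Narayan and Xiu [17] proposed such points. They subsample a tensor Gauss grid at random, in a way that depends on the maximal degree but not on the shape of the index set. For the Chebyshev measure and a space of dimension $N$, they prove stability with $M$ points when $M/\log M\gtrsim 2^dN$, and they bound the $L^2(\rho)$ error by the best uniform approximation error. Their bounds for other measures also grow exponentially in $d$. Their experiments for bounded domains show no such growth [17, Section 4.3]. This raises the question of how many points are needed in high dimension when the index set is not known in advance.

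If the space is known, points adapted to it give the sample count $O(N\log N)$ [6, 9], and even $O(N)$ [15]. For points that do not depend on the space, the standard model is a lower index set. Up to logarithmic factors, the dimension-independent counts are then $N^{\log_23}$ for the Chebyshev measure and $N^2$ for the uniform measure [4]. For Jacobi measures with nonnegative integer parameters $a,b$ the count is $N^{2\max(a,b)+2}$ [13]. The same Chebyshev and Legendre exponents govern compressed sensing on lower sets [1, 5]. Adcock, Cardenas, Dexter and Moraga [2, Question 3] ask whether better sampling measures make the count nearly linear when the index set is unknown. They optimize an importance sampling density, and Dai, Ran and Temlyakov [7] recently developed this change of measure further.

In this paper we determine the optimal exponent for lower sets over all input distributions on the cube. It is the smallest number $\gamma_*$ for which some probability measure $\nu$ on $[-1,1]$ satisfies
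$$\max_{[-1,1]}u^2\le m^{\gamma_*}\int u^2\,d\nu\qquad\text{for all }m\ge1\text{ and all polynomials }u\text{ of degree less than }m .$$
The results are as follows.

* For every $\rho$, including distributions of dependent inputs, $O(N^{\gamma_*}\log N)$ random points suffice for any one lower set, and $O(N^{\gamma_*}\log^5(2dN))$ suffice for all of them (Theorems 3.3 and 3.6).
* We have $1.23<\gamma_*\le\log_2(5/2)=1.3219\ldots$. The upper bound comes from the Chebyshev–Gauss rule with the two endpoints added (Proposition 3.4).
* For every $\gamma<\gamma_*$, all large $N$, and $d$ at least a constant multiple of $\log N$, there is a $\rho$ for which no design of $N^\gamma$ points is stable on all lower sets (Theorem 4.2).

The earlier bounds for unknown index sets rest on a two-sided equivalence between a discrete norm and the $L^2(\rho)$ norm. For the uniform measure in high dimension, such an equivalence on all lower sets requires $N^{2-o(1)}$ points (Proposition 4.5). We keep only the inequality that the error estimate needs. About half of our points are drawn from $\rho$ and the rest from a tensor quadrature rule for $\nu$, and no reweighting is applied.

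Several ingredients are known. One-sided discretization is studied in [12]. For a single known space, the Kiefer–Wolfowitz measure [10] is used as an auxiliary sampling measure in [11]. Univariate designs for an unknown degree are a classical topic in statistics [8]. Lemma 3.2 is a version of the induction over lower sets in [4, 13]. The chaining argument follows Rudelson and Vershynin [14], with the mean in Maurey's empirical method replaced by the familiar median of means.

The method requires values of $f$ on the closed cube, possibly outside the support of $\rho$. As in [17, Theorem 3.4], the error is compared with the best uniform approximation, not with the best $L^2(\rho)$ approximation.

## 2. Problem setup

Let $I=[-1,1]$ and write $x=(x^1,\dots,x^d)$ for a point of $I^d$. Let $\rho$ be a Borel probability measure on $I^d$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and likewise for other measures, and $\|\cdot\|_\infty$ for the supremum norm on $I^d$. Throughout, $N\ge2$, and $C$ denotes absolute constants that may change from line to line.

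### 2.1. Polynomial spaces

A finite set $\Lambda\subset\mathbb N_0^d$ is *lower* if $\alpha\in\Lambda$ and $\beta\le\alpha$ componentwise imply $\beta\in\Lambda$. Tensor product, total degree and hyperbolic cross index sets are lower, as are their anisotropic versions. Put
$$\mathbb P_\Lambda=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\},\qquad \Sigma_N=\bigcup_{\Lambda\text{ lower},\ \#\Lambda\le N}\mathbb P_\Lambda .$$
A union of two lower sets is lower, so $\Sigma_N-\Sigma_N\subset\Sigma_{2N}$.

### 2.2. Christoffel functions and the critical exponent

Let $\nu$ be a probability measure on $I$. We call the pair $(\nu,\gamma)$ *admissible* if
$$u(t)^2\le m^\gamma\int u^2\,d\nu\qquad\text{for all }m\ge1,\quad \deg u<m,\quad t\in I. \tag{2.1}$$
Such a measure has infinite support, and therefore has orthonormal polynomials $\varphi_0,\varphi_1,\dots$. Condition (2.1) is equivalent to
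$$K_m(t):=\sum_{j<m}\varphi_j(t)^2\le m^\gamma\qquad (m\ge1,\ t\in I). \tag{2.2}$$
Since $\int K_m\,d\nu=m$, necessarily $\gamma\ge1$. Define
$$\gamma_*=\inf\{\gamma:(\nu,\gamma)\text{ is admissible for some }\nu\}.$$
Admissible pairs exist by Proposition 3.4. The infimum is attained, because the probability measures on $I$ form a weakly compact set and (2.1) is preserved under weak limits.

We set $\psi_\alpha(x)=\prod_i\varphi_{\alpha_i}(x^i)$. If $\Lambda$ is lower, then $\{\psi_\alpha\}_{\alpha\in\Lambda}$ is a basis of $\mathbb P_\Lambda$. This basis is associated with $\nu$, not with $\rho$.

### 2.3. Stable least squares approximation

A *design* consists of points $x_1,\dots,x_M\in I^d$ and weights $w_i\ge0$ with $\sum_iw_i=1$. Put
$$\|g\|_M^2=\sum_{i=1}^Mw_i\,g(x_i)^2,$$
and use the same notation for vectors in $\mathbb R^M$. The data are $y_i=f(x_i)+e_i$, where $f$ is bounded and measurable and $e\in\mathbb R^M$ is arbitrary. A least squares approximation from $\mathbb P_\Lambda$ is a minimizer of $\|y-p\|_M$ over $p\in\mathbb P_\Lambda$.

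The design is *$\kappa$-stable* on a set of polynomials if every $v$ in that set satisfies
$$\|v\|_\rho\le\kappa\|v\|_M. \tag{2.3}$$
This property is necessary for any robust method. Indeed, suppose that some map $\Delta:\mathbb R^M\to L^2(\rho)$, possibly nonlinear and dependent on $\Lambda$, satisfies
$$\|f-\Delta(y)\|_\rho\le\kappa\Big(\inf_{v\in\mathbb P_\Lambda}\|f-v\|_\infty+\|e\|_M\Big)\qquad\text{for all }f,e. \tag{2.4}$$
For $v\in\mathbb P_\Lambda$, take $f=\pm v$ and $e_i=\mp v(x_i)$. Both choices give $y=0$, so the triangle inequality yields (2.3) on $\mathbb P_\Lambda$.

## 3. Method of an auxiliary randomized quadrature

### 3.1. Random sampling

Fix an admissible pair $(\nu,\gamma)$ with $\gamma\le2$. Let $\nu_N$ be a probability measure on $I$ with the same moments as $\nu$ up to order $2N-2$. One may take $\nu$ itself, or its $N$-point Gauss rule. We draw $x_1,\dots,x_M$ independently from
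$$\mu=\tfrac12\rho+\tfrac12\nu_N^{\otimes d},\qquad\text{and set } w_i=1/M. \tag{3.1}$$
The polynomials $\psi_\alpha$ with $\max_i\alpha_i<N$ are orthonormal for $\nu_N^{\otimes d}$.

If $\rho$ has a product density, as in [17], it may be replaced in (3.1) by its own tensor Gauss rule with $N$ nodes per variable. This changes no norm on $\Sigma_N$, and all samples then lie on two quadrature grids.

### 3.2. Stability analysis

We use two standard concentration inequalities.

**Theorem 3.1** ([16], [3]).

(a) *Let $G$ be a sum of independent positive semidefinite $n\times n$ random matrices, each of norm at most $R$. If $\mathbb EG$ is the identity, then*
$$\Pr\{\lambda_{\min}(G)\le\tfrac12\}\le n\,e^{-1/(8R)}.$$

(b) *Let $x_1,\dots,x_M$ be independent and identically distributed. Let $\mathcal H$ be a class of functions, separable in the supremum norm, with $0\le h\le b$ and $\operatorname{Var}h(x_1)\le\sigma^2$ for all $h\in\mathcal H$. Put $Z=\sup_{h\in\mathcal H}|M^{-1}\sum_ih(x_i)-\mathbb Eh(x_1)|$. For $t>0$, with probability at least $1-e^{-t}$,*
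$$Z\le2\,\mathbb EZ+\sqrt{2\sigma^2t/M}+4bt/(3M).$$

The next lemma transfers (2.2) to lower sets.

**Lemma 3.2.** *Let $\gamma\ge1$, and suppose that $K_m(t)\le Fm^\gamma$ for all $m\ge1$ and $t\in I$. Then every lower set $\Lambda\subset\mathbb N_0^d$ satisfies*
$$\sum_{\alpha\in\Lambda}\psi_\alpha(x)^2\le F^d(\#\Lambda)^\gamma\qquad(x\in I^d).$$

*Proof.* For $d=1$ this is the hypothesis. For $d>1$, the slices $\Lambda_j=\{\beta:(j,\beta)\in\Lambda\}$ are lower, and their cardinalities $n_j$ are nonincreasing. By induction and summation by parts,
$$\sum_{\alpha\in\Lambda}\psi_\alpha(x)^2\le F^{d-1}\sum_{j\ge0}\varphi_j(x^1)^2n_j^\gamma
=F^{d-1}\sum_{m\ge1}K_m(x^1)\,(n_{m-1}^\gamma-n_m^\gamma)
\le F^d\sum_{j\ge0}\big((j+1)^\gamma-j^\gamma\big)n_j^\gamma .$$
Let $s_j=n_0+\dots+n_{j-1}$, so that $s_j\ge jn_j$. Convexity gives
$$(jn_j+n_j)^\gamma-(jn_j)^\gamma\le(s_j+n_j)^\gamma-s_j^\gamma .$$
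The right-hand sides add up to $(\#\Lambda)^\gamma$. $\square$

**Theorem 3.3.** *Let $\rho$ be any probability measure on $I^d$, let $(\nu,\gamma)$ be admissible with $\gamma\le2$, and let $0<\delta<1$. The design (3.1) has the following properties.*

(a) *Let $\Lambda$ be a fixed lower set with $\#\Lambda\le N$. The design is $2$-stable on $\mathbb P_\Lambda$ with probability at least $1-\delta$, provided that*
$$M\ge16\,N^\gamma\log(N/\delta).$$

(b) *The design is $2$-stable on all of $\Sigma_N$ with probability at least $1-\delta$, provided that*
$$M\ge C\,N^\gamma\big(\log^5(2dN)+\log(1/\delta)\big).$$

*In particular, both statements hold with $\gamma=\gamma_*$ for a suitable $\nu$.*

*Proof.* Put $S=2N^\gamma$. Let $v=\sum_{\alpha\in\Lambda}c_\alpha\psi_\alpha$, where $\Lambda$ is lower and $\#\Lambda\le N$. The two components of $\mu$ give
$$\|v\|_\rho^2\le2\|v\|_\mu^2,\qquad \sum_\alpha c_\alpha^2\le2\|v\|_\mu^2 .$$
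The second inequality and Lemma 3.2 with $F=1$ imply
$$\|v\|_\infty^2\le S\|v\|_\mu^2. \tag{3.2}$$
By the first inequality, it is enough to prove
$$\|v\|_M^2\ge\tfrac12\|v\|_\mu^2. \tag{3.3}$$

For (a), let $b(x)$ be the vector of values at $x$ of a $\mu$-orthonormal basis of $\mathbb P_\Lambda$. By (3.2), $|b(x)|^2\le S$. Apply Theorem 3.1(a) to $G=M^{-1}\sum_ib(x_i)b(x_i)^\top$ with $R=S/M$. The probability that (3.3) fails on $\mathbb P_\Lambda$ is at most $Ne^{-M/(8S)}\le\delta$.

For (b), put $L=\log(2dN)$ and
$$V=\{v\in\Sigma_N:\|v\|_\mu\le1\},\qquad Z=\sup_{v\in V}\big|\,\|v\|_M^2-\|v\|_\mu^2\,\big| .$$
We show that $Z\le\frac12$ with the required probability.

*Step 1: covering numbers.* Fix the points $x_1,\dots,x_M$, and let $\frac1{100}\le\varepsilon\le\sqrt S$. We claim that $V$ has an $\varepsilon$-net $V_\varepsilon\subset V$ for the seminorm $\max_i|v(x_i)|$ with
$$\log\#V_\varepsilon\le C\,S\varepsilon^{-2}L^2\log(2M). \tag{3.4}$$

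Let $v\in V\cap\mathbb P_\Lambda$. Round its coefficients toward zero to multiples of $1/(400S)$, and call the result $\tilde v=\sum_{\alpha\in\Lambda}c_\alpha\psi_\alpha$. Then $\sum c_\alpha^2\le2$. By Lemma 3.2,
$$\|v-\tilde v\|_\infty\le\frac{\sqrt{N\cdot N^\gamma}}{400S}\le\frac\varepsilon4 .$$
Let $Y$ be the random function that equals $2\psi_\alpha/c_\alpha$ with probability $c_\alpha^2/2$, for each $\alpha$ with $c_\alpha\ne0$, and equals $0$ with the remaining probability. For every $x\in I^d$,
$$\mathbb EY(x)=\tilde v(x),\qquad \mathbb EY(x)^2\le2\sum_{\alpha\in\Lambda}\psi_\alpha(x)^2\le S .$$

Take $k=\lceil64S/\varepsilon^2\rceil$. By Chebyshev's inequality, the mean of $k$ independent copies of $Y(x)$ differs from $\tilde v(x)$ by more than $\varepsilon/4$ with probability at most $1/4$. Let $\ell$ be the least odd integer with $\ell\ge8\log(2M)$, and form the pointwise median of $\ell$ independent means. By Hoeffding's inequality, the median differs from $\tilde v(x)$ by more than $\varepsilon/4$ with probability at most $e^{-\ell/8}\le1/(2M)$. Hence some realization of the median is within $\varepsilon/2$ of $v$ at all $M$ points.

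We now count these realizations as $v$ varies. Every index that occurs satisfies $\prod_i(\alpha_i+1)\le N$. It therefore has at most $\log_2N$ nonzero entries, each less than $N$, so there are at most $(dN)^{\log_2N}$ possible indices. A nonzero rounded coefficient has at most $1200S$ possible values. The number of possible medians is thus at most
$$\big(1+1200S\,(dN)^{\log_2N}\big)^{k\ell}\le\exp(Ck\ell L^2).$$
For each median that is within $\varepsilon/2$ of some element of $V$ at the sample points, select one such element. The selected elements form an $\varepsilon$-net, which proves (3.4).

*Step 2: chaining.* Keep the points fixed. Let $\xi_1,\dots,\xi_M$ be independent random signs, and put $R=\sup_{v\in V}\|v\|_M\le\sqrt{1+Z}$. Let $\varepsilon_j=2^j/100$, and let $J$ be the least integer with $\varepsilon_J\ge\sqrt S$. Then $J\le CL$.

For $v\in V$ and $0\le j<J$, let $v_j$ be a nearest element of $V_{\varepsilon_j}$, and put $v_J=0$. By (3.2), we have $|v-v_j|\le\varepsilon_j$ at the sample points for $j=J$ as well. By the Cauchy–Schwarz inequality,
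$$\frac1M\sum_i|v^2-v_0^2|(x_i)\le\frac R{50},\qquad
\frac1M\Big(\sum_i(v_j^2-v_{j+1}^2)^2(x_i)\Big)^{1/2}\le\frac{6\varepsilon_jR}{\sqrt M}.$$
For any $n$ vectors $z\in\mathbb R^M$ of Euclidean norm at most $r$, the expected maximum of $|\sum_i\xi_iz_i|$ is at most $r\sqrt{2\log(2n)}$. Apply this to the pairs $(v_j,v_{j+1})$ at each level, using (3.4), and sum over $j$. We obtain
$$\mathbb E_\xi\sup_{v\in V}\Big|\frac1M\sum_i\xi_iv(x_i)^2\Big|\le R\Big(\frac1{50}+CL^2\sqrt{\frac{S\log(2M)}M}\Big).$$
If the constant in (b) is large enough, the bracket is at most $3/100$. Symmetrization and Jensen's inequality then give $\mathbb EZ\le0.06\sqrt{1+\mathbb EZ}$, so $\mathbb EZ\le1/8$.

*Step 3: concentration.* For $v\in V$, (3.2) gives $0\le v^2\le S$ and $\int v^4d\mu\le S$. Apply Theorem 3.1(b) with $t=\log(1/\delta)$. When $M\ge200St$, it gives $Z\le\frac12$ with probability at least $1-\delta$. By homogeneity, (3.3) then holds on $\Sigma_N$. $\square$

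### 3.3. Chebyshev nodes with endpoints

We now exhibit an admissible pair. Let
$$d\nu^\circ=\frac23\,\frac{dt}{\pi\sqrt{1-t^2}}+\frac16\,\delta_{-1}+\frac16\,\delta_1 .$$
The arcsine part can be replaced by its $N$-point Gauss rule, which has equal weights. An auxiliary point is then generated coordinate by coordinate: with probability $1/3$ take a random endpoint, and otherwise take a uniformly random Chebyshev–Gauss node.

**Proposition 3.4.** *The pair $(\nu^\circ,\log_2(5/2))$ is admissible, and*
$$1.23<\gamma_*\le\log_2(5/2).$$

*Proof.* Put $\gamma_0=\log_2(5/2)>1.32$. Write $t=\cos\theta$, and let
$$A=\frac{\sin m\theta}{\sin\theta},\qquad B=\frac{\sin(m-1)\theta}{\sin\theta}.$$
For the arcsine measure, the reproducing kernel of the polynomials of degree less than $m$ has diagonal
$$1+2\sum_{j=1}^{m-1}\cos^2j\theta=m-\tfrac12+\tfrac12(A^2-B^2).$$
This space is the orthogonal sum of its even and odd parts. Let $k$ denote the kernel of one part. The part containing degree $m-1$ has $k(t,1)=A$ and $k(1,1)=m$. The other part has $k(t,1)=B$ and $k(1,1)=m-1$.

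The two parts remain orthogonal for $\nu^\circ$. On each of them,
$$\int u^2d\nu^\circ=\frac23\Big(\int\frac{u^2\,dt}{\pi\sqrt{1-t^2}}+\frac12u(1)^2\Big).$$
By the Sherman–Morrison formula, each part contributes
$$\frac32\Big(k(t,t)-\frac{k(t,1)^2}{2+k(1,1)}\Big)$$
to the function $K_m$ of $\nu^\circ$. Hence
$$K_m(t)=\frac32\Big(m-\frac12+pA^2-qB^2\Big),\qquad p=\frac m{2(m+2)},\quad q=\frac{m+3}{2(m+1)}.$$

Since $A=tB+\cos(m-1)\theta$, we have $|A|\le|B|+1$. The maximum of $p(z+1)^2-qz^2$ over real $z$ is $pq/(q-p)$. Therefore
$$K_m(t)\le\frac32\Big(m-\frac12+\frac{m(m+3)}{4(2m+3)}\Big)\le\frac{27}{16}m-\frac{15}{32}. \tag{3.5}$$

We check (2.2) case by case. The second and fourth moments of $\nu^\circ$ are $2/3$ and $7/12$.

* $K_1=1$, and $K_2=1+\frac32t^2\le\frac52=2^{\gamma_0}$.
* $K_3=1+\frac32t^2+\frac{36}5(t^2-\frac23)^2$ is convex in $t^2$, so $K_3\le\max\{4.2,\,3.3\}<3^{1.32}$.
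* The first bound in (3.5) gives $K_4\le273/44<25/4=4^{\gamma_0}$.
* The second bound gives $K_5<8<5^{1.3}$.
* For $m\ge6$ we have $m^{0.3}>1.7>27/16$, so $K_m<m^{1.3}$.

This proves admissibility.

For the lower bound, let $(\nu,\gamma)$ be any admissible pair, and put $s=\int t^2d\nu$. Apply (2.1) to $u=s\pm t$ at the points $\pm1$ and average the two inequalities. This gives $(1+s)^2\le2^\gamma(s^2+s)$, that is, $s\ge1/(2^\gamma-1)$. Applying (2.1) to $u=1-t^2$ at the point $0$ gives $3^{-\gamma}\le\int(1-t^2)^2d\nu\le1-s$. Thus
$$\frac1{2^\gamma-1}+3^{-\gamma}\le1 .$$
The left side decreases in $\gamma$, and at $\gamma=1.23$ it exceeds $0.743+0.258>1$. $\square$

**Remark 3.5.** By (3.5), Lemma 3.2 also applies to $\nu^\circ$ with $\gamma=1$ and $F=27/16$. The proof of Theorem 3.3(a) therefore shows that the same design needs only
$$M\ge16\,\min\{(27/16)^dN,\ N^{\log_2(5/2)}\}\,\log(N/\delta).$$
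In fixed dimension this retains the log-linear rate of [17], now for every $\rho$ on the cube.

### 3.4. Convergence analysis

**Theorem 3.6.** *Let $f$ be bounded and measurable on $I^d$, and let $y_i=f(x_i)+e_i$.*

(a) *If the design is $2$-stable on $\mathbb P_\Lambda$, then every least squares approximation $p_\Lambda$ satisfies*
$$\|f-p_\Lambda\|_\rho\le3\inf_{v\in\mathbb P_\Lambda}\|f-v\|_\infty+2\|e\|_M .$$

(b) *If the design is $2$-stable on $\Sigma_{2N}$, then every minimizer $\hat p$ of $\|y-p\|_M$ over $p\in\Sigma_N$ satisfies*
$$\|f-\hat p\|_\rho\le5\inf_{v\in\Sigma_N}\|f-v\|_\infty+4\|e\|_M .$$

*Proof.* Every polynomial $v$ satisfies $\|y-v\|_M\le\|f-v\|_\infty+\|e\|_M$. In (a), stability and orthogonality of the residual give, for $v\in\mathbb P_\Lambda$,
$$\|v-p_\Lambda\|_\rho\le2\|v-p_\Lambda\|_M\le2\|y-v\|_M .$$
In (b), let $v\in\Sigma_N$. Then $v-\hat p\in\Sigma_{2N}$, and minimality of $\hat p$ gives
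$$\|v-\hat p\|_\rho\le2\|v-\hat p\|_M\le4\|y-v\|_M .$$
Adding $\|f-v\|_\rho\le\|f-v\|_\infty$ proves both statements. $\square$

On the event in Theorem 3.3(b), part (a) holds for all $f$, all $e$ and all lower sets with at most $N$ elements. The index set may thus be selected from the same data by any procedure. Part (b), with $2N$ in place of $N$ in the design, gives near-best lower $N$-term recovery from $O(N^{\gamma_*}\log^5(2dN))$ values. The minimization in (b) is combinatorial, and we make no claim about its computational cost.

## 4. Lower bounds

### 4.1. A univariate dual inequality

**Lemma 4.1.** *Let $1\le\gamma'<\gamma_*$. There exist finitely many integers $m_1,\dots,m_s\ge2$, points $t_j\in I$, polynomials $g_j$ of degree less than $m_j$, a probability vector $(\pi_j)$, and a number $\vartheta<1$, such that*
$$g_j(t_j)^2=m_j^{\gamma'},\qquad \sum_{j=1}^s\pi_j\,g_j(t)^2\le\vartheta\quad\text{for all }t\in I. \tag{4.1}$$

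*Proof.* Consider all triples $(m,t,g)$ with $m\ge2$, $t\in I$, $\deg g<m$ and $g(t)^2=m^{\gamma'}$. Each triple defines a weakly closed set $\{\nu:\int g^2d\nu\ge1\}$ of probability measures on $I$. A measure in all of these sets would be admissible with exponent $\gamma'$, so their intersection is empty.

By compactness, finitely many of the sets already have empty intersection. For the corresponding triples,
$$\vartheta:=\max_\nu\min_{j\le s}\int g_j^2\,d\nu<1 .$$
The minimax theorem gives a probability vector $\pi$ with $\sum_j\pi_j\int g_j^2d\nu\le\vartheta$ for every $\nu$. Now take $\nu=\delta_t$. $\square$

### 4.2. Optimality of the exponent

A *box* is an index set of the form $\prod_i\{0,\dots,n_i\}$. Boxes already force the exponent $\gamma_*$.

**Theorem 4.2.** *For every $\gamma<\gamma_*$ there are constants $A,c,N_0>0$ with the following property. If $N\ge N_0$ and $d\ge A\log N$, then there is a probability measure $\rho$ on $I^d$, with a continuous positive density, for which the following holds.*

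*For every deterministic or random design with at most $N^\gamma$ points, there are a box $\Lambda$ with $\#\Lambda\le N$ and a polynomial $v\in\mathbb P_\Lambda$ such that*
$$\Pr\big\{\|v\|_\rho>N^c\|v\|_M\big\}>\tfrac12 .$$

The design may depend on $\rho$, and its points need not be independent. By Section 2.3, no reconstruction map satisfies (2.4) with $\kappa\le N^c$ on this event.

*Proof.* We may assume $\gamma\ge1$. Fix $\gamma'\in(\gamma,\gamma_*)$ and take the objects of Lemma 4.1. Put
$$\bar m=\max_jm_j,\qquad B=\max_j\max_Ig_j^2,\qquad \beta=\frac{1-\vartheta}{2B},\qquad k=\lceil s/\beta^2\rceil,\qquad n=\lceil4kN^\gamma\rceil .$$
Only $n$ depends on $N$. For large $N$ we have $N\ge\bar m$ and $n\le N^2$.

*Step 1: a family of label vectors.* For a label vector $J=(J_1,\dots,J_d)\in\{1,\dots,s\}^d$, say that a point $x\in I^d$ *detects* $J$ if
$$\frac1d\sum_{i=1}^dg_{J_i}(x^i)^2>1 .$$
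We construct $J^1,\dots,J^n$ so that no point of $I^d$ detects $k$ of them.

Choose all the labels $J_i^a$ independently with law $\pi$. For a set $E\subset\{1,\dots,n\}$ of size $k$, let $\hat\pi^{E,i}$ be the empirical distribution of $(J^a_i)_{a\in E}$, and let
$$\eta_i^E=\|\hat\pi^{E,i}-\pi\|_{\ell^1}.$$
For fixed $E$, the variables $\eta_1^E,\dots,\eta_d^E$ are independent and lie in $[0,2]$. Each has mean at most $\sum_j\sqrt{\pi_j/k}\le\sqrt{s/k}\le\beta$. Hoeffding's inequality gives
$$\Pr\Big\{\frac1d\sum_i\eta_i^E>2\beta\Big\}\le e^{-d\beta^2/2}.$$
There are at most $n^k\le N^{2k}$ sets $E$. Take $A>\max\{2,4k/\beta^2\}$. Then some choice of labels satisfies $d^{-1}\sum_i\eta_i^E\le2\beta$ for all $E$, and we fix such a choice.

By (4.1), for every $E$ and every $x\in I^d$,
$$\frac1k\sum_{a\in E}\frac1d\sum_ig_{J_i^a}(x^i)^2
=\frac1d\sum_i\sum_j\hat\pi_j^{E,i}g_j(x^i)^2
\le\vartheta+2B\beta=1 .$$
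Hence $x$ does not detect all the vectors indexed by $E$, as required.

*Step 2: the test polynomials.* For $a\le n$, a permutation $\sigma$ of $\{1,\dots,d\}$, and $r\le d$, put
$$v_{a,\sigma,r}(x)=\prod_{l=1}^rg_{J^a_{\sigma(l)}}\big(x^{\sigma(l)}\big),\qquad D_r=\prod_{l=1}^rm_{J^a_{\sigma(l)}} .$$
Let $\tau$ be the largest $r$ with $D_r\le N$, and put $v_{a,\sigma}=v_{a,\sigma,\tau}$. Since $2\le m_j\le\bar m\le N$, we have $1\le\tau\le\log_2N<d$ and $D_\tau>N/\bar m$.

The polynomial $v_{a,\sigma}$ belongs to $\mathbb P_\Lambda$ for a box $\Lambda$ with $D_\tau\le N$ elements. At the point $z_a=(t_{J_1^a},\dots,t_{J_d^a})$, (4.1) gives
$$v_{a,\sigma}(z_a)^2=D_\tau^{\gamma'}>(N/\bar m)^{\gamma'} .$$

*Step 3: the measure.* There are finitely many permutations, so $v_{a,\sigma}^2>(N/\bar m)^{\gamma'}$ holds for all $\sigma$ on some neighborhood of $z_a$ in $I^d$. Let $\rho_a$ be a probability measure with a continuous density supported in that neighborhood. Let $\rho$ be the average of $n^{-1}\sum_a\rho_a$ and the uniform probability measure on $I^d$. Then
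$$\|v_{a,\sigma}\|_\rho^2\ge\frac{(N/\bar m)^{\gamma'}}{2n}\qquad\text{for all }a,\sigma. \tag{4.2}$$

*Step 4: an arbitrary design.* First fix a deterministic design with $M\le N^\gamma$ points, and choose $a$ and $\sigma$ independently and uniformly. By Step 1, the design points together detect at most $kM\le n/4$ of the label vectors. With probability at least $3/4$, none of them detects $J^a$. Condition on such an $a$.

Maclaurin's inequality states that the average of all products of $r$ distinct entries of a nonnegative vector is at most the $r$th power of the mean entry. At every design point $x$ it gives
$$\mathbb E_\sigma\,v_{a,\sigma,r}(x)^2\le\Big(\frac1d\sum_ig_{J_i^a}(x^i)^2\Big)^r\le1 .$$
We have $v_{a,\sigma}^2\le\sum_{1\le r\le\log_2N}v_{a,\sigma,r}^2$, and the weights sum to one. Hence $\mathbb E_\sigma\|v_{a,\sigma}\|_M^2\le\log_2N$. By Markov's inequality,
$$\Pr_{a,\sigma}\big\{\|v_{a,\sigma}\|_M^2\le8\log_2N\big\}\ge\frac34\cdot\frac78>\frac12. \tag{4.3}$$

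For a random design, average (4.3) over the design. It follows that for some fixed pair $(a,\sigma)$, the polynomial $v=v_{a,\sigma}$ satisfies $\|v\|_M^2\le8\log_2N$ with probability greater than $1/2$. By (4.2), $\|v\|_\rho^2$ is at least a constant multiple of $N^{\gamma'-\gamma}$. The theorem follows with $c=(\gamma'-\gamma)/4$ and $N_0$ large enough. $\square$

Theorems 3.3(b) and 4.2 together determine the exponent.

**Corollary 4.3.** *Fix $\kappa\ge2$. Let $M_\kappa(N,d)$ be the least $M$ such that, for every probability measure $\rho$ on $I^d$, some design with $M$ points is $\kappa$-stable on $\Sigma_N$. If $N\to\infty$, $d/\log N\to\infty$ and $\log d=N^{o(1)}$, then*
$$M_\kappa(N,d)=N^{\gamma_*+o(1)} .$$

The same exponent solves a problem in the design of experiments. For one $N$-dimensional space of continuous functions on the cube, the Kiefer–Wolfowitz theorem [10] gives a probability measure $\mu$ with $\|v\|_\infty^2\le N\|v\|_\mu^2$. For an unknown lower set, the exponent of $N$ becomes $\gamma_*$.

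**Corollary 4.4.** *For each $1\le\gamma'<\gamma_*$ there is $c>0$ such that, for all large $N$ and all $d>\log_2N$,*
$$cN^{\gamma'}\le\inf_\mu\ \sup_{0\ne v\in\Sigma_N}\frac{\|v\|_\infty^2}{\|v\|_\mu^2}\le N^{\gamma_*},$$
*where the infimum is over all probability measures on $I^d$.*

*Proof.* For the upper bound, take $\mu=\nu^{\otimes d}$ with $(\nu,\gamma_*)$ admissible and apply Lemma 3.2.

For the lower bound, draw one label vector with independent entries of law $\pi$, and define $v$ as in Step 2 with $\sigma$ the identity. Every realization has $\|v\|_\infty^2\ge(N/\bar m)^{\gamma'}$. By (4.1), $\mathbb Ev(x)^2\le\sum_{r\ge1}\vartheta^r\le1/(1-\vartheta)$ for every $x$. For any $\mu$, some realization therefore has $\|v\|_\mu^2\le1/(1-\vartheta)$. $\square$

### 4.3. Two-sided stability for the uniform measure

We finally show that Theorem 3.3(b) cannot be obtained from an equivalence with the $L^2(\rho)$ norm, whatever sampling density is used.

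**Proposition 4.5.** *Let $\rho$ be uniform on $I^d$, let $\kappa\ge1$, and let $0<\varepsilon<1$. There are $A,c,N_0>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Suppose that $N\ge N_0$, that $d\ge A\log N$, and that points $x_j\in I^d$ and weights $w_j\ge0$ satisfy*
$$\|v\|_\rho^2\le\sum_{j=1}^Mw_jv(x_j)^2\le\kappa\|v\|_\rho^2\qquad(v\in\Sigma_N).$$
*Then $M\ge cN^{2-\varepsilon}$.*

*Proof.* Define $t\in(0,1)$ by $1+3t^2=2^{2-\varepsilon}$. Choose $\ell$ with $\kappa t^{2\ell}\le c_0:=1/(4\ell+2)$, and take $N_0>\ell$.

Testing $v=1$ shows that the total weight is at most $\kappa$. Testing $v=(x^i)^\ell$, for which $\|v\|_\rho^2=2c_0$, shows that the points with $|x^i|>t$ have total weight at least $c_0$. Now average over $i$. The points having at least $c_0d/(2\kappa)$ coordinates of modulus greater than $t$ must have total weight at least $c_0/2$.

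Let $x_j$ be such a point. If $A$ is large enough, we can choose a set $T$ of $r=\lfloor\log_2N\rfloor$ of these coordinates. The polynomial $v(z)=\prod_{i\in T}(1+3x_j^iz^i)$ lies in $\Sigma_N$ and satisfies
$$v(x_j)=\|v\|_\rho^2\ge2^{(2-\varepsilon)r}.$$
The upper inequality in the hypothesis gives $w_j\le\kappa2^{-(2-\varepsilon)r}$. Hence $M\ge c_02^{(2-\varepsilon)r}/(2\kappa)$. $\square$

## 5. Conclusion

When points and weights must be fixed before the lower index set is known, stable polynomial approximation on the cube in high dimension has the worst-case sampling exponent $\gamma_*\in(1.23,1.322)$. Unweighted least squares attains this exponent, using a mixture of the input distribution and one randomized tensor quadrature that does not depend on that distribution. For the uniform measure, the resulting sample count is polynomially smaller than any that permits a two-sided norm equivalence on all lower sets.

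We have not determined the exact value of $\gamma_*$. The lower bound uses a measure with dependent coordinates, so particular product measures may admit smaller exponents. It also uses robustness to root-mean-square data errors, with weights independent of the index set. The optimal exponent without that requirement remains open here, as does an efficient algorithm for the selection step in Theorem 3.6(b).
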